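# Privacy-Preserving Crowdsensing Auctions With Externality and Private Sensing Costs: A Lower Bound for Deterministic Truthful Mechanisms

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the crowdsensing auction of Zhang, Yang, He, Li, and Zhang, the noise scale is set by the workers who are left out, so each winner's privacy cost depends on the whole winner set. We show that this externality obstructs truthful approximation once workers also have private sensing costs. Minimizing the total cost admits a fully polynomial-time approximation scheme. Yet, unless P = NP, no deterministic polynomial-time mechanism is truthful and $2^{L^c}$-approximate on all positive rational bids, where $L$ is the length of the public instance and $c$ is any constant. The proof rests on a Roberts-type theorem for bidders with two parameters. It covers instances with at least three workers in which any one worker can be left out, two particular workers can only be left out alone, and all feasible noise scales differ. On these instances, every deterministic truthful mechanism with a finite ratio minimizes a fixed weighted sum of costs, apart from ties, wherever sensing costs dominate. If losers are unpaid, no such mechanism is weakly group-strategyproof, even with three workers of nearly equal weights.**

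***Index Terms*— Crowd sensing, incentive mechanism, externality, affine minimizer, hardness of approximation.**

## I. INTRODUCTION

### A. Motivation

A crowdsensing platform must compensate its workers for both their resources and their privacy. Zhang *et al.* [1] study an auction for the second cost. The winners perturb their readings, and the scale of the total noise equals the weight of the workers who are not recruited. Recruiting one more worker therefore changes the privacy loss of every winner. This is the *externality* of their model.

Sensing costs are omitted in [1], with the remark that they can be absorbed into the payments [1, Sec. II-B]. This works when the platform knows them. In crowdsensing auctions, however, the sensing cost is usually private [2], [3]. We ask how well the auction can perform when both costs are private. A lower bound faces three difficulties:

- *Easy Optimization.* Without incentives, the problem can be approximated arbitrarily well. Any hardness must come from truthfulness.
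- *Small Type Space.* A worker holds two numbers, while there are exponentially many outcomes. Roberts' characterization of truthful mechanisms [4] needs unrestricted valuations.
- *Influence of Losers.* A loser is indifferent among all outcomes in which she loses. A mechanism might use her bid to round or rescale the other bids, and a lower bound must cover this possibility.

### B. Summary of Main Contributions

Throughout, mechanisms are deterministic, and their guarantees must hold for all positive rational bids.

- *Characterization.* On instances satisfying Assumption 1, a truthful mechanism with a finite ratio minimizes a weighted sum of costs, whenever sensing costs dominate and the minimizer is unique (Theorem 1). We impose no continuity, scale invariance, or restriction on the influence of losers.
- *Computational Lower Bound.* Unless P = NP, no truthful polynomial-time mechanism has ratio $2^{L^c}$ (Theorem 2). In contrast, there is a fully polynomial-time approximation scheme, or FPTAS (Proposition 1).
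- *Collusion.* Under Assumption 1 and with unpaid losers, no mechanism with a finite ratio is weakly group-strategyproof, whatever its running time (Theorem 3).
- *Source of the Hardness.* On our hard instances, a greedy auction is truthful with ratio $2N$ for $N$ workers if either cost is public or the externality is removed (Proposition 2).

### C. Related Work

Privacy auctions originate with Ghosh and Roth [5]. The noise calibration in [1] comes from Dandekar *et al.* [6]. Jin *et al.* [3] include sensing and privacy costs, but their privacy level does not depend on the winner set.

Characterizations beyond [4] typically need rich valuations together with two players or an additional axiom, such as independence of irrelevant alternatives or non-bossiness [7]–[9]. Nisan and Ronen [10] showed that, for a class of cost minimization problems, truthful mechanisms based on Vickrey–Clarke–Groves (VCG) payments are either optimal or arbitrarily bad. Their result does not cover other mechanisms.

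We follow the plan of first characterizing truthful mechanisms and then proving hardness, which is due to Lavi *et al.* [7] and Papadimitriou *et al.* [11]. The former obtain a factor of 2 for restricted multi-unit auctions. The latter obtain a polynomial gap for submodular valuations, as do Dobzinski and Vondrák [12] by another method. For single-parameter bidders, many approximation schemes can be made truthful [13]. Babaioff *et al.* [14] prove an unbounded gap in a single-crossing domain, using a specially constructed objective. To our knowledge, no earlier result separates an FPTAS from every exponential ratio for total cost or welfare with two parameters per bidder.

Section II describes the model. Section III proves the characterization, and Section IV derives the lower bounds. Section V compares them with attainable ratios, and Section VI concludes.

## II. CROWDSENSING AUCTION WITH PRIVATE SENSING COSTS

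### A. System Overview

The workers $\mathcal N=\{1,\dots,N\}$ have public weights $w_i>0$ that sum to one. We describe an outcome by the set $T$ of *dropped* workers. All other workers win. For a vector $z$, let $z_T$ be its restriction to $T$ and let $z(T)=\sum_{i\in T}z_i$.

The platform releases the weighted sum of the winners' data with Laplace noise of scale $\sigma$. By [1, Prop. 2], winner $i$ has privacy level $w_i/\sigma$, and the distortion is $w(T)^2+2\sigma^2$. The *canonical* rule of [1] sets $\sigma=w(T)$. With distortion bound $\Delta$, the feasible outcomes are

$$\mathcal F=\{T\ne\emptyset: w(T)\le D\},\qquad D=\sqrt{\Delta/3}.$$

Let $t_T$ be the value of $1/\sigma$ in outcome $T$, and let $\bar t=\max_{T\in\mathcal F}t_T$.

### B. Auction Model

Worker $i$ has a sensing cost $s_i$ and a unit privacy cost $v_i$. Put $a_i=v_iw_i$. Her type is $\theta_i=(s_i,a_i)$, and her cost is

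$$c_i(T)=\begin{cases}s_i+a_it_T,& i\notin T,\\ 0,& i\in T.\end{cases}\tag{1}$$

A *bid profile* is a vector of types with positive rational coordinates. A mechanism maps it to an outcome $f(\theta)\in\mathcal F$ and to payments. Utility is payment minus cost.

### C. Design Objectives

- **Truthfulness:** Reporting the true type is a dominant strategy.
- **Approximation Ratio $\alpha$:** The total cost $C=\sum_i c_i$ satisfies $C(f(\theta))\le\alpha\min_{T\in\mathcal F}C(T)$ at every bid profile. For $s=0$, this minimization is problem (14) of [1].
- **Computational Efficiency:** The outcome is computable in time polynomial in the length of the bids and the length $L$ of the rational instance $(w,\Delta)$.

Suppose that changing only worker $i$'s cost function from $c_i$ to $c_i'$ changes the outcome from $T$ to $T'$. Adding her two incentive constraints gives *weak monotonicity* [7]:

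$$c_i(T)-c_i(T')\le c_i'(T)-c_i'(T').\tag{2}$$

## III. CHARACTERIZATION OF TRUTHFUL MECHANISMS

### A. Mathematical Formulation

In this section, $t$ may be any positive function on $\mathcal F$.

*Assumption 1:* There are $N\ge3$ workers, and:

1. Every singleton belongs to $\mathcal F$.
2. The values $t_T$, $T\in\mathcal F$, are distinct.
3. There are two workers $p,q$ such that $P=\{p\}$ and $Q=\{q\}$ are inclusion-maximal in $\mathcal F$, and $t_P$ is the smallest or the largest value of $t$.

Under the canonical rule, the condition on $t_P$ says that $P$ is the heaviest or the lightest feasible set. It is used only to handle ties in Step 3 below, and a remark after the proof shows how to dispense with it.

Let $\mathcal O=\mathcal N\setminus\{p,q\}$. Let $\mathcal M$ be the family of maximal feasible sets other than $P$ and $Q$. Its members are subsets of $\mathcal O$, and they cover $\mathcal O$.

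*Theorem 1: Under Assumption 1, let $f$ be the outcome rule of a truthful mechanism with ratio $\alpha<\infty$. Put*

$$K=3N^2\alpha^3\bar t,\qquad \mathcal K=\{\theta\ge 0:\min_i s_i>K\max_i a_i\}.$$

*There are constants $\lambda_i\in[1/\alpha,\alpha]$, with $\lambda_p=1$, such that the following holds for $\Lambda(T)=\sum_i\lambda_ic_i(T)$ at every bid profile in $\mathcal K$.*

*(a) If $\Lambda$ has a unique minimizer in $\mathcal F$, then $f$ returns it.*

*(b) The rule $f$ returns $P$ only if $P$ minimizes $\Lambda$.*

The proof studies the bids at which $P$, $Q$, and a third outcome $T$ tie. These outcomes have no common loser, so every worker's incentives constrain the tie. The comparison of $P$ with $Q$ is shared by all $T$, which makes the multipliers consistent.

### B. Preliminary Lemmas

We first pass to real types and remove accidents of tie-breaking.

*Lemma 1: There is a rule $g:[0,\infty)^{2N}\to\mathcal F$ that satisfies (2), has ratio $\alpha$, and has the following properties.*

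*(Z) Lowering a winner's sensing cost does not change the outcome.*

*(A) For every $\theta$, the rule $f$ takes the value $g(\theta)$ at bid profiles arbitrarily close to $\theta$.*

*Proof:* Take limits along a fixed free ultrafilter on the positive integers. Every sequence in the finite set $\mathcal F$ then has a limit, and any two sequences equal their limits simultaneously at infinitely many indices.

Let $g_0(\theta)=\lim_m f(\theta^m)$, where $\theta^m$ replaces each coordinate $z$ by $(\lfloor mz\rfloor+1)/m$. For $i=1,\dots,N$, let $g_i(\theta)$ be the limit of $g_{i-1}$ at the profile with $a_i$ replaced by $a_i+1/m$. Set $g=g_N$. Inequality (2) and the ratio bound are closed conditions involving at most two profiles, so each step preserves them. Each step also preserves (A).

Fix the other workers' types. Suppose that $g_i$ returns $T\not\ni i$ at $(s_i,a_i)$ and returns $T'$ at $(s_i',a_i)$, where $s_i'<s_i$. By (2), $i\notin T'$. Choose two indices $m\ne m'$ at which both limits are attained. Apply (2) to $g_{i-1}$ at $(s_i,a_i+1/m)$ and $(s_i',a_i+1/m')$. This gives

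$$(1/m-1/m')(t_T-t_{T'})\le0.$$

Exchanging $m$ and $m'$ gives $t_T=t_{T'}$, hence $T=T'$. Thus $g_i$ satisfies (Z) for worker $i$. The later limits perturb only other workers and preserve this property. □

Fix $r>0$ and put $b=\alpha N\bar t r$. Let $\Theta_r$ consist of the profiles with $a_i\in[0,r]$ and $s_i\in\{0\}\cup(b,\infty)$ for all $i$. A worker is *active* if $s_i>0$.

*Lemma 2: Let $\theta\in\Theta_r$ and $T\in\mathcal M$. If all workers are active, then $g(\theta)$ is maximal in $\mathcal F$. If the active set is the union of two or three of $P,Q,T$, then $g(\theta)$ is one of those two or three sets.*

*Proof:* Let $E$ be the set of active dropped workers. Suppose that $E\cup\{j\}\in\mathcal F$ for an active winner $j$. Set the sensing costs of all other winners to zero. By (Z), the outcome is unchanged, and it costs at least $s_j>b$. The outcome $E\cup\{j\}$ now costs at most $N\bar tr=b/\alpha$, a contradiction.

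Hence $E$ is a maximal feasible subset of the active set. Both claims follow, since $P,Q,T$ are maximal in $\mathcal F$. □

For distinct $A,B\in\{P,Q,T\}$, call a profile in $\Theta_r$ with active set $A\cup B$ an *$(A,B)$-duel*. These profiles form a product set on which only $A$ and $B$ occur. Applying (2) to one worker at a time gives:

*(D) If $g$ returns $A$ at an $(A,B)$-duel, it also returns $A$ at any $(A,B)$-duel in which every worker whose type has changed has a strictly smaller value of $c_i(A)-c_i(B)$.*

A *chain* is a subset of the plane with no two points satisfying $X<X'$ and $Y>Y'$. The next lemma is an order version of Pexider's functional equation.

*Lemma 3: (i) Let $U,V$ be real functions on nondegenerate intervals. If the points $(\xi+U(\eta),\,\eta+V(\xi))$ form a chain, then $U$ and $V$ are affine with slopes $\nu$ and $1/\nu$ for some $\nu>0$.*

*(ii) Suppose a chain contains two segments of positive finite slope whose projections on one axis share a nondegenerate interval. Then the segments are collinear.*

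*Proof:* (i) Comparing points with equal $\xi$ shows that $U$ is nondecreasing. It therefore has a finite derivative $\nu\ge0$ at some interior point $\eta_0$. For $\mu,d>0$, compare the points given by $(\xi+\mu d,\eta_0)$ and $(\xi,\eta_0+d)$:

$$\big[\mu d-U(\eta_0+d)+U(\eta_0)\big]\,\big[V(\xi+\mu d)-V(\xi)-d\big]\ge0.$$

If $\mu>\nu$, the first factor is positive for all small $d$. Summing small increments shows that every difference quotient of $V$ is at least $1/\mu$. As $V$ is finite, $\nu>0$. If $0<\mu<\nu$, every difference quotient is likewise at most $1/\mu$. Thus $V$ is affine with slope $1/\nu$. By symmetry, $U$ is affine too.

(ii) If the segments differed over an interior point of the common interval, a small move along one of them would violate the chain condition. □

### C. Analysis of the Critical Bids

For $T\in\mathcal M\cup\{Q\}$, give zero sensing cost to all workers outside $T\cup P$. Let $x_T=x_T(s_T,a)$ be the supremum of the values $s_p$ at which $p$ wins, or zero if there are none. By (Z), she wins below $x_T$ and is dropped above it. For $T\in\mathcal M$, define $y_T$ in the same way with $q$ in place of $p$. These definitions do not involve $r$.

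For $a\in[0,r]^N$, we have

$$\frac{s(T)-b}{\alpha}\le x_T,\ y_T\le\alpha s(T)+b.\tag{3}$$

Indeed, if $p$ is dropped, the cost is at least $s(T)$, whereas $C(T)\le s_p+b/\alpha$. If she wins, the cost is at least $s_p$, whereas $C(P)\le s(T)+b/\alpha$. The argument for $q$ is identical.

Call $(T,s_T,a)$ *admissible* if $T\in\mathcal M$, $a\in[0,r]^N$, and $s_u>2\alpha b$ for all $u\in T$. Then $x_T,y_T>b$ by (3). Define its *tie point* as

$$(X,Y)=(x_T+a_pt_Q,\ y_T+a_qt_P).$$

*Lemma 4: The following statements hold for admissible data.*

*(i) The value $x_T+a_pt_T$ is independent of $a_p$, and $y_T+a_qt_T$ is independent of $a_q$.*

*(ii) Fix $a$ outside $T$. Strictly increasing every coordinate of $s_T+t_Pa_T$ cannot decrease $x_T$. The same holds for $s_T+t_Qa_T$ and $y_T$.*

*(iii) A $(P,Q)$-duel with the same vector $a$ has outcome $P$ if $s_p>x_T$ and $s_q<y_T$. It has outcome $Q$ if $s_p<x_T$ and $s_q>y_T$.*

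*(iv) For fixed $a_{\mathcal O}$, the tie points over all $T,s_T,a_p,a_q$ form a chain.*

*Proof:* Parts (i) and (ii) follow from (D) in the $(P,T)$- and $(Q,T)$-duels. In the former, $c_p(P)-c_p(T)=-(s_p+a_pt_T)$, and $c_u(T)-c_u(P)=-(s_u+a_ut_P)$ for $u\in T$. The latter is symmetric.

For (iii), suppose $s_p>x_T$ and $s_q<y_T$. Activate $T$ as well, with sensing costs $s_T$. By Lemma 2, the outcome is $P$, $Q$, or $T$. If it is $T$, setting $s_q=0$ preserves it, contrary to $s_p>x_T$. If it is $Q$, setting $s_p=0$ preserves it, contrary to $s_q<y_T$. So it is $P$, and it remains $P$ when $s_T$ is set to zero. The other case is symmetric.

For (iv), suppose two tie points satisfy $X<X'$ and $Y>Y'$. By (iii), there is a duel with outcome $P$ whose pair $(c_p(Q),c_q(P))$ is arbitrarily close to $(X,Y)$. There is also a duel with outcome $Q$ whose pair is arbitrarily close to $(X',Y')$. Only $p$ and $q$ change type between these duels, and both strictly decrease $c_i(P)-c_i(Q)$. This contradicts (D). □

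*Lemma 5: For each $a_{\mathcal O}\ge0$, all tie points lie on a line $X=\nu Y+\gamma$, where $\nu>0$ and $\gamma$ depend only on $a_{\mathcal O}$. For fixed $T$ and $a_{\mathcal O\setminus T}$, there are continuous functions $\Phi,\Psi$ on $(2\alpha b,\infty)^T$ such that*

$$X=\Phi(s_T+t_Pa_T)+\xi+\nu\eta,\qquad Y=\Psi(s_T+t_Qa_T)+\eta+\xi/\nu,\tag{4}$$

*where $\xi=(t_Q-t_T)a_p$ and $\eta=(t_P-t_T)a_q$.*

*Proof:* First fix $T$, $s_T$, and $a_{\mathcal O}$. By Lemma 4(i) and (iv), Lemma 3(i) applies as $a_p,a_q$ vary. The tie points thus form a segment

$$(X,Y)=(X_0,Y_0)+(\xi+\nu\eta)(1,1/\nu),$$

whose *base point* $(X_0,Y_0)$ corresponds to $a_p=a_q=0$. So far, $\nu$ may depend on all the fixed data. Lemma 3(ii) gives:

(∗) Two such segments with the same $T$ and $a_{\mathcal O}$ are collinear if $|X_0-X_0'|<|t_Q-t_T|r$ or $|Y_0-Y_0'|<|t_P-t_T|r$.

Next fix only $T$ and $a_{\mathcal O\setminus T}$. Let $(\Phi(h),\Psi(h))$ be the base point for $s_T=h$ and $a_T=0$. Let $\mathbf 1$ be the all-ones vector. For small $d>0$, Lemma 4(ii) gives

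$$\Phi(h-d\mathbf 1)\le X_0\le\Phi(h+d\mathbf 1)\quad\text{if }\|s_T+t_Pa_T-h\|_\infty<d.\tag{5}$$

The same bound holds for $\Psi$ and $Y_0$, with $t_Q$ in place of $t_P$.

Put $\delta=t_Q-t_P\ne0$ and fix $h$. The function $z\mapsto\Psi(h+\delta z\mathbf 1)$ is monotone, so it is continuous at some arbitrarily small $z>0$. Take

$$a_T=z\mathbf 1,\qquad s_T=h-t_Pz\mathbf 1+d\mathbf 1.$$

By the bound for $\Psi$, the value $Y_0$ is continuous in $d$ at $0$. By (∗), the base points for all small $|d|$ lie on one line of positive finite slope. Hence $X_0$ is also continuous in $d$ at $0$. Lemma 4(ii) now shows that $\Phi(h+d\mathbf 1)-\Phi(h-d\mathbf 1)\to0$.

By (5), $\Phi$ is continuous and $X_0=\Phi(s_T+t_Pa_T)$. Exchanging $p$ and $q$ gives the corresponding statement for $\Psi$.

For fixed $T$ and $a_{\mathcal O}$, continuity and (∗) show that the line containing the segment is locally constant in $s_T$. It is therefore constant. By (3), the base points cover an upward half-line. Lemmas 4(iv) and 3(ii) then show that all $T$ give the same line. Different values of $r$ share the base points with large $s_T$, so the line is also independent of $r$. □

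*Lemma 6: There are constants $\lambda_i\in[1/\alpha,\alpha]$, with $\lambda_p=1$, such that on $\mathcal K$,*

$$x_T-s_p=\Lambda(P)-\Lambda(T)-e_T\qquad(T\in\mathcal M\cup\{Q\}).\tag{6}$$

*Here $e_Q$ is a constant, and for $T\in\mathcal M$ the term $e_T$ depends only on $a_{\mathcal O\setminus T}$.*

*Proof:* Fix $T\in\mathcal M$ and $a_{\mathcal O\setminus T}$, and view $\nu,\gamma$ as functions of $a_T$. Lemma 5 gives

$$\Phi(s_T+t_Pa_T)=\nu(a_T)\Psi(s_T+t_Qa_T)+\gamma(a_T).\tag{7}$$

In particular, $\Phi=\nu(0)\Psi+\gamma(0)$.

Let $a_T\ne0$, take $h$ large, and put $\psi_m=\Psi(h+m|\delta|a_T)$. By (7),

$$\psi_{m+1}=\rho\psi_m+\text{const},\qquad \rho=(\nu(0)/\nu(a_T))^{\pm1}.$$

If $\rho\ne1$, this sequence is bounded or exponential in $m$. By (3), it grows linearly. Hence $\nu(a_T)=\nu(0)$, and (7) becomes

$$\Phi(s_T+t_Qa_T)-\Phi(s_T+t_Pa_T)=\gamma(0)-\gamma(a_T).$$

Thus small increments of $\Phi$ in a coordinate direction do not depend on the starting point. They are additive and continuous in the step, hence linear. It follows that

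$$\Phi(h)=\sum_{u\in T}\lambda_uh_u+\phi_T,\qquad \gamma(a_T)=\gamma(0)-\delta\sum_{u\in T}\lambda_ua_u.\tag{8}$$

The coefficients may so far depend on $T$ and $a_{\mathcal O\setminus T}$. They do not depend on $r$, because the domains overlap. Letting $h_u\to\infty$ in (3) gives $\lambda_u\in[1/\alpha,\alpha]$.

Since $\mathcal M$ covers $\mathcal O$ and $r$ is arbitrary, $\nu$ is constant on the whole orthant $a_{\mathcal O}\ge0$. Also, $\gamma$ is affine in each coordinate there, so it is a multilinear polynomial. Its partial derivatives $-\delta\lambda_u$ are bounded on the orthant and must be constant. Each $\lambda_u$ is therefore independent of $T$ and $a$. Set $\lambda_p=1$ and $\lambda_q=\nu$.

Given $\theta\in\mathcal K$, choose $r>0$ with $\max_i a_i\le r<\min_i s_i/K$. Note that $Kr=3N\alpha^2b$. For $T\in\mathcal M$, equations (4) and (8) give

$$x_T=\sum_{u\in T}\lambda_uc_u(P)+\lambda_qa_q(t_P-t_T)-a_pt_T+\phi_T.$$

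This is (6) with $e_T=(t_P-t_T)\sum_{j\in\mathcal O\setminus T}\lambda_ja_j-\phi_T$.

For $Q$, keep $a$ fixed and choose any $T\in\mathcal M$. By (3) and continuity, $y_T$ takes every value above $Kr$ as $s_T$ ranges over admissible vectors. Apply Lemma 4(iii) with $y_T$ tending to $s_q$ from each side. We obtain

$$x_Q+a_pt_Q=\lambda_q(s_q+a_qt_P)+\gamma(a_{\mathcal O}).$$

Since $\gamma(a_{\mathcal O})=\gamma_0-\delta\sum_{u\in\mathcal O}\lambda_ua_u$ for a constant $\gamma_0$, this is (6) with $e_Q=-\gamma_0$. Letting $s_q\to\infty$ in (3) gives $\lambda_q\in[1/\alpha,\alpha]$. □

### D. Proof of Theorem 1

*Step 1: On $\mathcal K$, the rule $g$ minimizes $\Lambda(T)+e_T$ over maximal sets, where $e_P=0$.*

The outcome is maximal by Lemma 2. If it is $P$, property (Z) gives $s_p\ge x_T$ for every maximal $T\ne P$. The claim then follows from (6).

Suppose the outcome is $T\ne P$. Let $z\ge s_p$ be the critical sensing cost of $p$ with everything else fixed. It is finite by the ratio bound. Above $z$ the outcome is $P$, so $z\ge x_{T'}$ for every maximal $T'\ne P$. Below $z$ the outcome is $T$ by (Z). Setting the other winners' sensing costs to zero then shows that $z\le x_T$. Hence $x_T=\max_{T'}x_{T'}\ge s_p$, and (6) again applies.

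*Step 2: Every $e_T$ is zero.*

For $a=0$, inequality (3) holds with arbitrarily small $b$. Letting $s\to0$ in (6) gives $e_T(0)=0$, including $e_Q=0$.

Now let $T\in\mathcal M$, and let $a,a'$ differ only at some $j\in\mathcal O\setminus T$. Choose $s$ so that both profiles lie in $\mathcal K$. Then raise $s_T$ until $T$ is the unique minimizer in Step 1 for both. This is possible because every other maximal set omits a member of $T$.

Let $G$ be the minimum of $\Lambda(T')+e_{T'}$ over maximal sets $T'\ni j$. It does not depend on $\theta_j$. As $s_j$ increases, the outcome stays $T$ until $c_j(T)$ reaches

$$\frac1{\lambda_j}\Big(G-\sum_{i\ne j}\lambda_ic_i(T)-e_T\Big),$$

after which $j$ is dropped. By (2), this critical value of $c_j(T)$ is the same for $a$ and $a'$. So $e_T$ is independent of each of its arguments, and $e_T\equiv0$.

On $\mathcal K$, adding $j$ to a dropped set decreases $\Lambda$ by at least $s_j/\alpha-N\alpha\bar t\max_i a_i>0$. Therefore $g$ minimizes $\Lambda$ over all of $\mathcal F$.

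*Step 3: Transfer from $g$ to $f$.*

Let $\mathcal C$ be the open cone of perturbations of $\theta$ that strictly decrease $c_i(P)-c_i(T)$ for all $i$ and all $T\ne P$. It is nonempty. For $p$, increase $s_p$. For $i\ne p$, move $a_i$ with the common sign of the numbers $t_T-t_P$, and decrease $s_i$ sufficiently. By (2), applied to one worker at a time, a perturbation in $\mathcal C$ between bid profiles preserves the outcome $P$ under $f$.

Let $\theta\in\mathcal K$ be a bid profile. If $f(\theta)=P$, then (A) shows that $g=P$ on $\theta+\mathcal C$ near $\theta$. By continuity of $\Lambda$, the set $P$ is a minimizer at $\theta$. This proves (b).

If $P$ is the unique minimizer, then $g=P$ near $\theta$. By (A), $f=P$ at some bid profile in $\theta-\mathcal C$, so $f(\theta)=P$.

Finally, suppose $T^*\ne P$ is the unique minimizer. Fix the bids of all workers except $p$. By truthfulness, she faces a payment $\pi_T$ for each attainable outcome $T$ and receives a best option. Her critical sensing cost at privacy bid $z$ is therefore

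$$\max_{T\ne P}(\pi_T-\pi_P-zt_T).$$

By the preceding two paragraphs, this function is affine with slope $-t_{T^*}$ for $z$ near $a_p$. The outcome $f(\theta)\ne P$ attains the maximum at $z=a_p$, so its line has the same slope. Thus $t_{f(\theta)}=t_{T^*}$, and $f(\theta)=T^*$. □

*Remark:* Part (a) holds even if $t_P$ is not extreme. Steps 1 and 2 do not use that condition, so only the transfer needs another argument. Extend $f$ to the rule $g_0$ of Lemma 1, leaving positive rational coordinates unrounded. We show by downward induction on $i$ that each $g_i$ returns the unique minimizer at positive profiles in $\mathcal K$.

Suppose $g_i$ does, and let $T^*$ be the unique minimizer at $\theta$. Fix the other types. Then $g_{i-1}$ returns $T^*$ on a dense set of types of worker $i$ near $\theta_i$. By (2), it gives $i$ the same cost function at $\theta$ as $T^*$ does. This identifies the outcome as $T^*$ unless $i\in T^*\cap\mathcal O$, in which case it shows that $i$ is dropped.

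In that remaining case, fix all types except that of $p$. Let her privacy bid vary near $a_p$ and her sensing cost vary upward from $s_p$. Off one line, the unique minimizer is $T^*$ or $P$. We have just shown that $p$ wins in the first case and is dropped in the second. By (2), all her winning types have $c_p(g_{i-1}(\theta))$ no larger than her losing types whenever they receive that outcome. Again by (2), the value of $t$ that she receives as a winner is monotone in her privacy bid, regardless of her sensing cost. It is thus locally constant except at finitely many privacy bids. Comparing types on the two sides of the line shows that this value is $t_{T^*}$, and monotonicity extends this to the exceptional bids. Hence $g_{i-1}(\theta)=T^*$.

## IV. LOWER BOUNDS

### A. Computational Efficiency

*Theorem 2: Fix an integer $c\ge1$. Unless P = NP, the auction with canonical noise and private sensing costs has no deterministic, truthful, polynomial-time mechanism with ratio $2^{L^c}$. This holds even on instances that satisfy Assumption 1 and in which every maximal feasible set has weight at least $D/2$.*

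*Proof:* We use such a mechanism to solve PARTITION, which is NP-complete [15]. Given positive integers with even sum $\Sigma$, append four copies of $\Sigma$. Call the resulting numbers $z_1,\dots,z_n$, and put $Z=5\Sigma/2$. The original instance has a partition exactly when some subset of the new numbers sums to $Z$. Moreover, $z_u\le Z/2$ for all $u$.

*The instance.* Let $\mathcal O=\{1,\dots,n\}$ and define

$$W_u=2^{n+1}z_u+2^{u-1},\qquad W_q=2^{n+1}Z+2^n,\qquad W_p=W_q+1.$$

Let $W$ be the total. Set $w_i=W_i/W$, $D=W_p/W$, and $\Delta=3D^2$.

The feasible sets are $P$, $Q$, and the nonempty $T\subseteq\mathcal O$ with $z(T)\le Z$. Their weights are distinct because of the low-order bits, and $P$ is the heaviest. So Assumption 1 holds, and $\bar t\le W$. Every $T\in\mathcal M$ has $z(T)\ge(Z+1)/2$, which gives $w(T)\ge D/2$.

Put

$$\alpha=2^{L^c},\qquad \zeta=\frac1{30N\alpha^2W},\qquad \kappa=2N\alpha\zeta.$$

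All our queries have $s_i\ge\zeta$ and $a_i=\zeta/(6N^2\alpha^3W)$. They lie in $\mathcal K$ and satisfy $a_it_T\le\zeta$.

*Learning the multipliers.* For $u\in\mathcal O$, set $s_u=1$, and set $s_i=\zeta$ for $i\ne u,p$. Then

$$\Lambda(P)\in[\lambda_u,\lambda_u+\kappa],\qquad \min_{T\ne P}\Lambda(T)\in[s_p,s_p+\kappa].$$

By Theorem 1, worker $p$ is dropped if $s_p>\lambda_u+\kappa$ and wins if $s_p<\lambda_u-\kappa$. Bisection over $s_p\in[\zeta,2\alpha]$ finds a rational $\tilde\lambda_u$ with $|\tilde\lambda_u-\lambda_u|\le2\kappa$. In particular, $1/(2\alpha)\le\tilde\lambda_u\le2\alpha$.

*Solving the instance.* Set $s_p=s_q=\zeta$, and set $s_u=W_u/\tilde\lambda_u$ for $u\in\mathcal O$. For every $T\in\mathcal F$,

$$\Big|\Lambda(T)-\sum_{u\in\mathcal O\setminus T}W_u\Big|\le4\alpha\kappa W+\kappa\le\frac13.$$

The subsets of $\mathcal O$ have distinct integer weights. Hence the unique minimizer of $\Lambda$ is the heaviest feasible subset of $\mathcal O$, and the mechanism returns it by Theorem 1. This set has $z(T)=Z$ exactly when a partition exists. The number of queries and their lengths are polynomial. □

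*Remarks:*

- The reduction never computes a payment. Under individual rationality, the total payment is at least the total cost. The bound therefore also applies to payments measured against the optimal cost.
- The proof works for any noise scale that is strictly monotone in $w(T)$, however slight the dependence, provided a bound on $\bar t$ is computable in polynomial time. Only the choice of $a_i$ changes. One example is $\sigma=\sqrt{(\Delta-w(T)^2)/2}$, which adds all the noise that the accuracy requirement permits. For this rule, take $\sqrt\Delta=(W_p+1/2)/W$.

### B. Resistance to Collusion

A mechanism is *weakly group-strategyproof* if no coalition can misreport so that all its members strictly gain. As in [1], we now assume that dropped workers are paid nothing.

*Theorem 3: Under Assumption 1 and with unpaid losers, no deterministic weakly group-strategyproof mechanism has a finite ratio.*

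*Proof:* Such a mechanism is truthful, so Theorem 1 applies. Choose $T\in\mathcal M$ and a bid profile in $\mathcal K$ with $s_T$ so large that $T$ is the unique minimizer of $\Lambda$.

As $s_p$ increases, the outcome changes from $T$ to $P$ when $\Lambda(T)=\Lambda(P)$. Truthfulness forces the payment to $p$ to equal her cost at this point, namely

$$\frac1{\lambda_p}\Big(\Lambda(P)-\sum_{i\ne p}\lambda_ic_i(T)\Big).$$

This formula holds throughout a neighborhood of the profile. It is independent of $\theta_p$, and its derivative in $a_q$ is $\lambda_q(t_P-t_T)/\lambda_p\ne0$. Likewise, the payment to $q$ is locally independent of $\theta_q$ and has a nonzero derivative in $a_p$.

The two workers can therefore change their privacy bids slightly so that both payments rise while the outcome stays $T$. Both strictly gain. □

*Remark:* Under canonical noise, the theorem applies to three workers with distinct but arbitrarily close weights, when any one of them but no two can be dropped. With exactly equal weights, a descending clock auction finds the optimum. Every obviously strategyproof mechanism is weakly group-strategyproof [16], so the theorem excludes those mechanisms as well.

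## V. PERFORMANCE COMPARISON

We now show that the lower bound disappears if we remove truthfulness, either private parameter, or the externality. Both constructions use standard ideas: trimming a dynamic program [17] and greedy rejection [18].

*Proposition 1: Under canonical noise, minimizing $C(T)$ over $\mathcal F$ admits an FPTAS.*

*Proof:* For $0<\varepsilon\le1$, put $\rho=1+\varepsilon/(4N)$. Process the workers in order. Represent a partial solution by the winners' total $s$, the winners' total $a$, and the dropped weight. Discard states whose dropped weight exceeds $D$. Group the remaining states by powers of $\rho$ in each coordinate, with a separate class for zero. In each of the polynomially many groups, keep a state of least dropped weight.

Let $(s^*,a^*,w^*)$ be the state of an optimal solution after $i$ steps. By induction, some retained state satisfies

$$s\le\rho^is^*,\qquad a\le\rho^ia^*,\qquad \rho^{-i}w^*\le w\le w^*.$$

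The best final state with $w>0$ thus has cost $s+a/w$ within a factor $\rho^{2N}\le1+\varepsilon$ of the optimum. □

*Proposition 2: Suppose every singleton is feasible and every maximal feasible set has weight at least $D/2$. There is a truthful, individually rational, polynomial-time mechanism with ratio $2N$ in each of the following cases:*

1. *The noise is canonical and the sensing costs are public.*
2. *The noise is canonical and the unit privacy costs are public.*
3. *Both costs are private and the noise scale is fixed at $\sigma=D$.*

*Proof:* Scan the workers in decreasing order of the key $s_i+a_i/D$, breaking ties by index. Drop a worker whenever feasibility permits.

A winner still wins if she lowers her key. The outcome $T$ is the same for all her winning bids, since the scan skips her. In each of the three cases, her cost $c_i(T)$ is an increasing function of her key. Paying her that cost at her critical key is therefore truthful and individually rational.

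Let $j$ be the first winner in the scan. The workers up to and including $j$ cannot all be dropped, so the optimum is at least the key of $j$. The returned set is maximal, so $t_T\le2/D$. Each winner then costs at most twice the key of $j$. □

Table I summarizes the results on the instances of Theorem 2.

**TABLE I. Polynomial-time ratios on the hard instances**

| Private costs | Noise scale | Truthfulness required | Ratio |
|---|---|---|---|
| Both | Canonical | No | $1+\varepsilon$ is attainable |
| One | Canonical | Yes | $2N$ is attainable |
| Both | Fixed | Yes | $2N$ is attainable |
| Both | Canonical | Yes | $2^{L^c}$ is impossible unless P = NP |

The fixed scale $\sigma=D$ meets the distortion bound and gives each winner at least as much privacy as the canonical scale. A platform facing private sensing costs can therefore avoid the barrier by giving up the externality.

## VI. CONCLUSION

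We studied the privacy auction of [1] when sensing costs are private. Under Assumption 1, the externality forces every deterministic truthful mechanism with a finite ratio to solve a weighted cost minimization problem exactly, wherever sensing costs dominate and the optimum is unique. Unless P = NP, this excludes even exponential ratios in polynomial time, although the optimization problem has an FPTAS. The proof uses exact truthfulness on a dense, unbounded bid space and a noise scale determined by the winner set. It leaves open randomized mechanisms, bids from a fixed finite grid, and the computational question for nearly equal weights.
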